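# Frozen Pruning Tables Are Optimal up to Logarithms for High-Dimensional Nonconvex Time-triggered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Time-triggered federated learning fixes in advance when each user transmits and how much. This paper shows that, with suitable pruning of the uploads, this rigidity costs only logarithmic factors in the worst case. We consider smooth nonconvex losses, exact local gradients, time-invariant orthogonal uplinks and a free downlink. Suppose that user $u$ has an $L_u$-smooth loss on $\mathbb R^d$ and could send $C_u$ bits per round over the whole band. The minimax number of rounds needed to reach gradient norm $\varepsilon$ from initial gap $\Delta$ is, up to logarithms,

$$\Big[\sum_u L_u+d\Big(\sum_u (L_u/C_u)^{2/3}\Big)^{3/2}\Big]\frac{\Delta}{\varepsilon^2}.$$

This holds when $\varepsilon$ is small, $d$ is polynomially large, no user has more than half of the total smoothness, and each user's share of the band carries at least polylogarithmically many bits per round. The upper bound uses constant bandwidth shares and one random table of importance thresholds, drawn before training and repeated periodically. The lower bound allows arbitrary encodings, adaptive bandwidth allocation, fresh randomness and a number of local gradient evaluations exponential in $d$ at a small rate. For $n$ users with equal parameters, it shows that $\Omega(\sqrt n\,dL\Delta/\varepsilon^2)$ uplink bits are necessary, where $L=\sum_uL_u$.

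## I. Introduction

Federated learning (FL) over a wireless network is often limited by the shared uplink. Synchronous FL waits for the slowest user, while asynchronous FL aggregates at every arrival. Time-triggered FL (TT-Fed) [1] lies between them. The server aggregates at fixed intervals, and a user in tier $m$ delivers an update every $m$ rounds.

Zhang, Deng and Mahmoodi [2], [3] added importance-based pruning to TT-Fed. They chose pruning ratios and bandwidths by minimizing an upper bound on the gradient norm, and observed a 40% saving in communication. Their bound has terms that do not vanish with training, and it has no converse. It therefore leaves open which allocation is best, how much pruning can save, and what is lost by fixing the schedule.

Randomly sparsified uploads can save a factor $\sqrt n$ with $n$ users, as in MARINA [4] and DASHA [5]. These analyses need new independent masks in every round. If the randomness repeats periodically, the iterates come to depend on it and the gradient estimates are no longer unbiased. Indeed, the nonconvex guarantees for variance reduction with a fixed order of users in [6] show no such saving.

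On the converse side, the bit lower bounds of [7], [8] are logarithmic in the accuracy. The polynomial bounds of [9], [10] restrict both the algorithm and the compressor. The optimal asynchronous time bounds in [11] concern whole-gradient uploads. We know of no earlier bound of order $\sqrt n\,d/\varepsilon^2$ for arbitrary encodings.

The contributions, all in the model of Section II, are as follows.

1. We give a periodic pruning scheme whose only randomness is a table drawn once, independently of the losses. It matches the rate of fresh random masks up to one logarithm, in every dimension, with no error floor and no similarity assumption on the data (Theorem 1).
2. We derive its bandwidth allocation and pruning ratios in closed form (Theorem 2).
3. We prove that no protocol is faster by more than logarithmic factors, for small $\varepsilon$, large $d$, a bounded number of local evaluations and no dominant user (Theorem 3). For users with equal parameters and a scarce uplink, pruning beats waiting for whole updates by a factor $\sqrt n$, up to logarithms (Corollary 1).

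Several ingredients are borrowed. The recursive estimator and normalized steps come from [12], [13], and sampling entries by magnitude from [14], [15]. That a process with a small state can reuse randomness is the idea behind [16] and the description-length bounds of [17]. The lower bound builds on alternating chains [18], and on hidden directions with a soft projection [19]. The new steps are a pruning rule whose failure probability is exponentially small in $d$, and a chain in which every link needs $\Omega(d)$ new bits from many users, although all links share the same $d$ coordinates.

Section II describes the system and the scheme. Section III states the results, Section IV compares baselines, and Section V concludes. The two long proofs are in the appendices.

## II. System Model and Problem Formulation

### A. Learning Task

A server and $n$ users minimize $F=\sum_{u=1}^nf_u$ over $\mathbb R^d$. Data-size weights are absorbed into the $f_u$. An *instance* is a tuple of losses satisfying the following, with known constants.

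1. **Smoothness:** $\nabla f_u$ is $L_u$-Lipschitz, with $L_u>0$.
2. **Bounded gap:** $F(0)-\inf F\le\Delta$.
3. **Initial gradients:** $\|\nabla f_u(0)\|\le G$. This affects only the word length.

Write $L=\sum_uL_u$, $L_{\min}=\min_uL_u$ and $K_0=L\Delta/\varepsilon^2$.

### B. Communication in Each Round

Rounds have a fixed duration $T_{\rm r}$. As in [2], the uplink rate is linear in the bandwidth share. With share $b_u$, user $u$ sends at most $b_uC_u$ bits in a round, where

$$C_u=T_{\rm r}B\log_2(1+\mathrm{SNR}_u),\qquad \sum_ub_u\le1 .$$

A general *protocol* proceeds as follows in each round.

1. The server sends the users any information it has. It also assigns their shares and message lengths.
2. Each user evaluates its own $(f_u,\nabla f_u)$ at adaptively chosen points.
3. Each user uploads a bit string, which may be any measurable function of what it has seen.

All parties may share randomness. The losses are accessed only through evaluations, and each user makes at most $Q$ of them in total. Computation and downlink take no time.

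### C. Time-triggered FL With a Frozen Pruning Table

Give user $u$ an integer tier $m_u\ge1$. Put $M=\max_um_u$ and $s_u=\lceil5d/m_u+\ln(nM)\rceil$. Before training, draw independent uniform numbers

$$\xi_{u,t,j}\in(0,1),\qquad u\le n,\quad t\le M,\quad j\le d .$$

This *table* is never redrawn.

Let $\eta$ be a step length. Let $g_u(w)$ be $\nabla f_u(w)$ with each coordinate rounded to the nearest multiple of $L_u\eta/\sqrt d$.

To prune a vector $D$ in slot $t$, user $u$ computes the importance scores

$$\pi_j=\min\Big\{1,\ \frac1{m_u}\Big(1+\frac{dD_j^2}{4L_u^2\eta^2}\Big)\Big\}.\tag{1}$$

It *marks* coordinate $j$ if $\xi_{u,t,j}\le\pi_j$, and uploads $(j,D_j)$ for the first $s_u$ marked coordinates. The server forms $\hat D$, with entries $D_j/\pi_j$ at those coordinates and zero elsewhere. Unlike [2], we prune the upload and leave the local model dense.

Training is divided into identical frames of $2M$ rounds. A frame starts from a point $w_0$, which is $0$ for the first frame.

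*1) Synchronization.* During the first $M$ rounds, user $u$ uploads $g_u(w_0)$ in $m_u$ pieces. The remaining rounds are numbered $t=1,\dots,M$.

*2) Pruned upload.* In round $t$ the server broadcasts $w_t$. User $u$ prunes and uploads $D_{u,t}=g_u(w_t)-g_u(w_{t-1})$.

*3) Tier refresh.* For each multiple $i$ of $m_u$, user $u$ also uploads $g_u(w_i)$ in $m_u$ pieces during rounds $i+1,\dots,i+m_u$, as far as the frame lasts. This is the stale update of TT-Fed. After round $t$, the latest complete one has index $i_u(t)=m_u\max\{0,\lfloor t/m_u\rfloor-1\}$.

*4) Global aggregation.* For $t=0,\dots,M$ the server computes

$$\hat g_t=\sum_u\Big[g_u(w_{i_u(t)})+\sum_{\tau=i_u(t)+1}^t\hat D_{u,\tau}\Big].\tag{2}$$

If $\|\hat g_t\|\le3\varepsilon/4$, it outputs $w_t$. Otherwise it sets

$$w_{t+1}=w_t-\big[\eta\,\hat g_t/\|\hat g_t\|\big]_\Lambda ,\tag{3}$$

where $[\cdot]_\Lambda$ rounds each coordinate toward zero onto the lattice $\Lambda=\frac{\eta}{2\sqrt d}\mathbb Z^d$. The next frame starts from $w_{M+1}$ and uses the same table.

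In each round, user $u$ evaluates at most one gradient and sends at most $6d/m_u+\ln(nM)+2$ entries.

### D. Problem Formulation

A protocol *succeeds in $K$ rounds* if, on every instance, the server outputs within $K$ rounds a point with $\|\nabla F(w)\|\le\varepsilon$, with probability at least $1/2$. The problem is to minimize $K$ over all protocols.

## III. Convergence Analysis and Optimal Solution

### A. Convergence Analysis

Fix $\delta\in(0,1)$ and set

$$\Sigma=\Big(\sum_uL_u^2m_u^2\Big)^{1/2},\qquad \eta=\frac{\varepsilon}{8L+228\,\ell\,\Sigma},\qquad N=\frac{16\Delta}{\eta\varepsilon}.\tag{4}$$

Here $\ell$ is the least positive integer with $e^\ell\ge\max\{8nM/\delta,\,9N+3\}$. Since $N$ is affine in $\ell$ and $\Sigma\le ML$, it exists and satisfies $\ell=O(\log(nM(2+K_0)/\delta))$. The server gives up rather than take more than $N$ steps.

**Theorem 1.** *Fix any instance, in any dimension, and any tiers. With probability at least $1-\delta$ over the table, the scheme outputs $w$ with $\|\nabla F(w)\|\le\varepsilon$ within*

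$$2M+2N=O\Big(M+(L+\ell\,\Sigma)\frac{\Delta}{\varepsilon^2}\Big)$$

*rounds.*

The proof is in Appendix A. The scores (1) give every coordinate the same variance bound, however concentrated the update is. A frame with a fixed starting point therefore fails with probability exponentially small in $d$, outside one exceptional set of tables. This allows a union bound over all starting points, so the dependence of the actual starting point on the table does no harm.

### B. Optimal Solution

**1) Pruning ratio and bandwidth allocation.** For positive shares $b$, define

$$W(b)=\Big(\sum_u\frac{L_u^2}{b_u^2C_u^2}\Big)^{1/2},\qquad W_*=\Big(\sum_u(L_u/C_u)^{2/3}\Big)^{3/2}.$$

For a sufficiently large absolute constant $c_0$, use the word length

$$q=\big\lceil c_0\log(2+d+n+\delta^{-1}+K_0+G/\varepsilon+L/L_{\min})\big\rceil .$$

**Theorem 2.** *Suppose $\varepsilon^2\le L_{\min}\Delta$. Let $b$ be a constant allocation with $b_uC_u\ge q^2$ for all $u$, and take $m_u=\lceil12dq/(b_uC_u)\rceil$. Then the scheme respects the uplink constraints. With probability at least $1-\delta$, it outputs $w$ with $\|\nabla F(w)\|\le\varepsilon$ within*

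$$O\big(q^2\,(L+dW(b))\,\Delta/\varepsilon^2\big)$$

*rounds. The minimum of $W(b)$ over all allocations is $W_*$, attained at*

$$b_u^*=\frac{(L_u/C_u)^{2/3}}{\sum_v(L_v/C_v)^{2/3}}.\tag{5}$$

*Proof.* We have $M\le d$, so $\ell=O(q)$. In units of $L_u\eta/\sqrt d$, every transmitted value is an integer of magnitude at most $\sqrt d\,(G/(L_u\eta)+N+2)$. An index and a value therefore fit in $q$ bits. The load per round is at most

$$6dq/m_u+q(\ln(nd)+2)\le b_uC_u/2+q^2/2\le b_uC_u .$$

The triangle inequality gives $\Sigma\le L+12dqW(b)$. Also $M\le\Sigma/L_{\min}\le\Sigma\Delta/\varepsilon^2$. Theorem 1 now gives the bound on rounds.

Finally, Hölder's inequality gives $\sum_u(L_u/C_u)^{2/3}\le W(b)^{2/3}(\sum_ub_u)^{2/3}$, with equality at (5). ∎

Under (5), the retained fraction of coordinates is of order $\min\{1,b_u^*C_u/(dq)\}$. Below saturation it is proportional to $L_u^{2/3}C_u^{1/3}$.

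**2) Optimality among all protocols.** Below, $c$ and $c'$ denote sufficiently small and sufficiently large positive absolute constants. Assume

$$\varepsilon^2\le cL_{\min}\Delta,\qquad G\ge4\varepsilon,\qquad d\ge c'K_0^2\big(n+\log(QK_0)\big).\tag{6}$$

Put $p=\lfloor d/2\rfloor$. For a set $A$ of users, write $L(A)=\sum_{u\in A}L_u$ and $S(A)=(\sum_{u\in A}L_u^2)^{1/2}$. The next lemma also allows a message to be delivered a fixed number of rounds after it is composed.

**Lemma 1.** *Assume (6). Let $A\ne\emptyset$ satisfy $L(A^c)\ge S(A)$, and let $T\ge0$ be an integer. Consider a protocol with the following property, whatever the evaluations return: in any $T$ consecutive rounds, the users of $A$ that both compose and deliver more than $p$ bits have $\sum L_u^2\le S(A)^2/2$. If the protocol succeeds in $K$ rounds, then*

$$K\ge c\,(T+1)\,S(A)\,\Delta/\varepsilon^2 .$$

The proof is in Appendix B.

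Let $J$ be the number of intervals $[2^i,2^{i+1})$ that contain some $L_u^2C_u$. Let $J_b$ be the number that contain some $b_uC_u$. Each is at most logarithmic in the spread of these values.

**Theorem 3.** *Assume (6) and $\max_uL_u\le L/2$. Every protocol that succeeds in $K$ rounds has*

$$K\ge c\,\big(L+J^{-3/2}dW_*\big)\Delta/\varepsilon^2 .$$

*If its allocation is a constant positive vector $b$, then also $K\ge c\,\big(L+J_b^{-1/2}dW(b)\big)\Delta/\varepsilon^2$.*

*Proof.* It suffices to prove each term separately.

For the term $L$, choose $A$ with $L/4\le L(A)\le L/2$, either as a single user or by adding users one at a time. Merge $A$ into one user and $A^c$ into another, splitting each merged loss among its members in proportion to $L_u$. A merged user can simulate its members with $nQ$ evaluations, which changes only the constant in (6). Apply Lemma 1 with $T=0$.

For the other terms, note that every nonempty $A_0$ contains a set $A$ with $S(A)\ge S(A_0)/2$ and $L(A^c)\ge S(A)$. If some $u\in A_0$ has $L_u\ge S(A_0)/2$, take $A=\{u\}$. Otherwise add users until $S(A)^2\ge S(A_0)^2/4$. Then $S(A)^2\le S(A_0)^2/2$, so $L(A^c)\ge S(A_0\setminus A)\ge S(A)$.

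Among the $J$ classes, choose $A_0=\{u:\kappa\le L_u^2C_u<2\kappa\}$ carrying at least a fraction $1/J$ of $\sum_u(L_u/C_u)^{2/3}$. On this class $(L_u/C_u)^{2/3}\le L_u^2\kappa^{-2/3}$, so

$$S(A_0)^3/\kappa\ge J^{-3/2}W_* .$$

Choose $A\subseteq A_0$ as above and put $T=\lfloor pS(A)^2/(4\kappa)\rfloor$. Under any allocation, the users of $A$ that send more than $p$ bits in $T$ rounds have $\sum p/C_u\le T$. Hence they have $\sum L_u^2\le2\kappa T/p\le S(A)^2/2$. Lemma 1 gives the term $J^{-3/2}dW_*$.

For a constant allocation, some class $A_0=\{u:\kappa\le b_uC_u<2\kappa\}$ has $S(A_0)/\kappa\ge J_b^{-1/2}W(b)$. Choose $A\subseteq A_0$ as above and apply Lemma 1 with $T=\lfloor p/(2\kappa)\rfloor$. ∎

The conditions on $d$ and on $b_u^*C_u$ in Theorems 2 and 3 are compatible. For example, they hold for all large $d$ when $Q$ is polynomial in $d$, and the ratios $C_u/d$ and the other parameters are fixed.

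## IV. Comparison With Baseline Schemes

We compare worst-case round counts and report no simulations. Theorems 2 and 3 already cover the equal-bandwidth baseline of [2]. It remains to treat the baseline without pruning.

Call a protocol *unpruned time-triggered* if its allocation is constant and every upload has a fixed length of at least $d$ bits, is composed when its transmission starts, and can be read only when complete.

**Corollary 1.** *Let $n\ge2$, $L_u=L/n$ and $C_u=C$, and assume (6).*

*(a) Every successful protocol sends $\Omega(\sqrt n\,dK_0)$ uplink bits in the worst case.*

*(b) Every successful unpruned time-triggered protocol needs $\Omega((1+nd/C)K_0)$ rounds.*

*Proof.* (a) Serialize the messages, one bit per round. Apply Theorem 3 with $C=1$, $J=1$ and $W_*=\sqrt nL$.

(b) At least $\lfloor n/2\rfloor$ users have $b_u\le2/n$. Merge exactly $\lfloor n/2\rfloor$ of them into one user, whose smoothness lies in $[L/3,L/2]$. None of its uploads is both composed and delivered within $T=\lceil nd/(2C)\rceil-1$ rounds. Apply Lemma 1. ∎

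Synchronous gradient descent with rounded gradients matches (b) up to the word length. Under the hypotheses above, the optimal round counts are as follows, up to logarithms.

| Scheme | Rounds, in units of $\Delta/\varepsilon^2$ |
|---|---|
| Best protocol of any kind | $L+d\big(\sum_u(L_u/C_u)^{2/3}\big)^{3/2}$ |
| Frozen table with allocation (5) | the same |
| Equal bandwidth, best encoding | $L+dn\big(\sum_u(L_u/C_u)^2\big)^{1/2}$ |
| Equal parameters, frozen table | $L(1+\sqrt n\,d/C)$ |
| Equal parameters, unpruned time-triggered | $L(1+nd/C)$ |

With equal parameters and $C\le\sqrt n\,d$, pruning therefore saves a factor $\sqrt n$, and no other encoding saves more, up to logarithms.

## V. Conclusion

This paper determined, up to logarithms, the minimax training time of smooth nonconvex FL over a shared uplink, for small target error, high dimension and no dominant user. Constant bandwidth shares, constant payloads and one periodically repeated table of importance thresholds attain it. Adaptive scheduling, fresh randomness, local steps and better codes can improve only the logarithmic factors. The results do not cover gradient noise, fading, over-the-air aggregation, downlink cost, or the computation saved by pruning the local model itself.

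## Appendix A: Proof of Theorem 1

Let $\Lambda_N$ be the set of lattice points of norm at most $N\eta$. A ball of radius $r$ in $\mathbb R^d$ has volume at most $(2\pi er^2/d)^{d/2}$. Placing a lattice cube around each point gives

$$|\Lambda_N|\le\big(\sqrt{2\pi e}\,(2N+\tfrac12)\big)^d\le(9N+3)^d\le e^{d\ell}.$$

For each $w_0\in\Lambda_N$, consider one frame started at $w_0$, with the stopping rule disabled and a zero step when $\hat g_t=0$. We prove that, with probability at least $1-\delta$,

$$\Big\|\hat g_t-\sum_ug_u(w_t)\Big\|\le57\,\ell\eta\Sigma\quad\text{for all }w_0\in\Lambda_N,\ t\le M.\tag{7}$$

The error is zero for $t=0$.

**Step 1: Decomposition.** Fix $w_0$ and reveal the table in lexicographic order of $(\tau,u,j)$. Steps have length at most $\eta$, and $\|g_u-\nabla f_u\|\le L_u\eta/2$. Hence $\|D_{u,\tau}\|\le2L_u\eta$ and $\sum_j\pi_j\le2d/m_u$.

Consider the upload of $D=D_{u,\tau}$. Let $I_j$ indicate that fewer than $s_u$ coordinates before $j$ are marked. Then

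$$\hat D_j-D_j=X_{u,\tau,j}-(1-I_j)D_j,\qquad X_{u,\tau,j}=I_jD_j\Big(\frac{\mathbf 1\{\xi_{u,\tau,j}\le\pi_j\}}{\pi_j}-1\Big).$$

The quantities $D_j,\pi_j,I_j$ are determined before $\xi_{u,\tau,j}$ is revealed. So the $X_{u,\tau,j}$ are martingale differences.

Let $O_{u,\tau}$ indicate that at least $s_u$ coordinates are marked. Let $\mathcal W_t=\{(u,\tau):i_u(t)<\tau\le t\}$ and $Y_{t,j}=\sum_{\mathcal W_t}X_{u,\tau,j}$. The vectors $D_{u,\tau}$ telescope, so the left side of (7) is at most

$$\|Y_t\|+2\eta\sum_{u,\tau}L_uO_{u,\tau}.\tag{8}$$

**Step 2: A variance bound that depends only on the table.** Put $\nu_u=4m_uL_u^2\eta^2/d$. If $\pi_j=1$, then $X=0$. Otherwise (1) gives $D_j^2\le\nu_u\pi_j$ and $\pi_j\ge1/m_u$.

Thus $\mathbb E[X^2\mid\text{past}]\le\nu_u$. An unmarked coordinate has $X^2\le\nu_u$. A marked one has $X^2\le\nu_u/\pi_j\le\nu_u\min\{m_u,1/\xi\}$. Therefore

$$\sum_{\mathcal W_t}\big(X_{u,\tau,j}^2+\mathbb E[X_{u,\tau,j}^2\mid\text{past}]\big)\le U_{t,j}:=\sum_{\mathcal W_t}2\nu_u\min\{m_u,1/\xi_{u,\tau,j}\}.\tag{9}$$

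The right side does not depend on $w_0$.

Put $\sigma^2=8\eta^2\Sigma^2/d=\sum_u2\nu_um_u$. The summands of $U_{t,j}$ are independent and lie in $[0,\sigma^2]$. Since $t-i_u(t)<2m_u$ and $\mathbb E\min\{m,1/\xi\}=1+\ln m$, we have $\mathbb EU_{t,j}\le2\sigma^2(1+\ln M)$. The inequality $e^x\le1+2x$ on $[0,1]$ then gives

$$\mathbb E\,e^{U_{t,j}/\sigma^2}\le(eM)^4 .$$

Call $j$ *heavy* at time $t$ if $U_{t,j}>12\ell\sigma^2$, and *light* otherwise.

**Step 3: Heavy coordinates.** By Cauchy–Schwarz, $Y_{t,j}^2\le nMU_{t,j}$ for every $w_0$. Since $x\mathbf 1\{x>12\ell\}\le e^{x-6\ell}$,

$$\mathbb E\Big[nM\sum_{j\text{ heavy}}U_{t,j}\Big]\le nM(eM)^4e^{-6\ell}\,d\sigma^2 .$$

Apply Markov's inequality and a union bound over $t$. Except with probability $nM^2(eM)^4e^{-6\ell}\le\delta/3$, the heavy part of $Y_t$ has norm at most $\sqrt d\,\sigma\le3\eta\Sigma$ for all $t$ and $w_0$.

**Step 4: Light coordinates.** For all real $x$, $e^{x-x^2/2}\le1+x+x^2/2$. So every bounded mean-zero $X$ satisfies $\mathbb E\exp(X-X^2/2-\mathbb EX^2/2)\le1$. Apply this successively to the martingale differences and use (9). For a fixed unit vector $v$ and $\lambda=d/(4\eta\Sigma)$,

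$$\Pr\Big\{\lambda\langle v,Y_t\rangle>3d\ell+\frac{\lambda^2}2\sum_jv_j^2U_{t,j}\Big\}\le e^{-3d\ell}.$$

For each set of $i$ coordinates, fix a $\frac12$-net of its unit sphere with at most $5^i$ points. These nets have at most $6^d\le e^{d\ell}$ points in total. A union bound over them, over $t$ and over $w_0$ has failure probability at most $Me^{-d\ell}\le\delta/3$.

Outside this event, every net vector supported on the light coordinates satisfies

$$\lambda\langle v,Y_t\rangle\le3d\ell+6\ell\lambda^2\sigma^2=6d\ell .$$

So the light part of $Y_t$ has norm at most $12d\ell/\lambda=48\ell\eta\Sigma$.

**Step 5: Full payloads.** Condition on all earlier uploads. The number of marked coordinates is then a sum of independent indicators with mean at most $2d/m_u$. Thus

$$\Pr\{O_{u,\tau}=1\mid\text{past}\}\le e^{4d/m_u-s_u}\le\frac{e^{-d/m_u}}{nM}.$$

It follows that $\mathbb E\exp(d\sum_{u,\tau}O_{u,\tau}/m_u)\le(1+\frac1{nM})^{nM}\le e$. Except with probability $e^{1-2d\ell}\le\delta/3$, every $w_0$ has $\sum_{u,\tau}O_{u,\tau}/m_u\le3\ell$. Since $L_um_u\le\Sigma$, the second term in (8) is then at most $6\ell\eta\Sigma$.

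Steps 3–5 prove (7).

**Step 6: Descent.** Each frame of the actual run starts in $\Lambda_N$ and is determined by its starting point and the table. So (7) applies to every frame. With (4), it gives

$$\|\hat g_t-\nabla F(w_t)\|\le\eta(57\ell\Sigma+L/2)\le\varepsilon/4 .$$

Any output therefore has gradient norm at most $\varepsilon$.

Rounding in (3) changes the step by at most $\eta/2$. If the server does not stop, smoothness and $L\eta\le\varepsilon/8$ give

$$F(w_{t+1})-F(w_t)\le-\frac\eta2\|\hat g_t\|+\frac{\eta\varepsilon}4+\frac{L\eta^2}2\le-\frac{\eta\varepsilon}{16}.$$

Hence the server outputs a point after at most $N$ steps. A frame has $M+1$ steps and $2M$ rounds, so at most $2M+2N$ rounds are used. ∎

## Appendix B: Proof of Lemma 1

We use the following theorem of Bobkov and Chistyakov [20]. For a random vector $X$ in $\mathbb R^p$, let $\mathsf M(X)$ be the essential supremum of its density. If $X_1,\dots,X_k$ are independent and have bounded densities, then

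$$\mathsf M(X_1+\dots+X_k)^{-2/p}\ge\frac1e\sum_i\mathsf M(X_i)^{-2/p}.\tag{10}$$

The hard instance has $H$ stages. A hidden key lets each user of $A$ see one private vector. The next key is shown only to users outside $A$, and only near a point determined by the weighted sum of those vectors.

**Step 1: Construction.** Write $S=S(A)$, $\alpha_u=L_u/S$ and $w=(x,y)\in\mathbb R^p\times\mathbb R^{d-p}$. The integer $H\le K_0$ is chosen in Step 3. Draw the following independently.

- For $j\le H$ and $u\in A$, draw $z_{j,u}\sim\mathcal N(0,I_p/p)$. Put $v_j=\sum_u\alpha_uz_{j,u}$, $V_j=v_1+\dots+v_j$ and $V_0=0$.
- For $j\le H$, draw a key $\omega_j$ uniformly from the unit sphere of the $j$-th of $H$ disjoint blocks of $\lfloor p/H\rfloor$ coordinates of $y$.

Let $Z$ be the matrix with columns $z_{j,u}$. The standard bound on Gaussian matrices [21, Thm. 4.6.1] gives $\|Z^\top Z-I\|=O(\sqrt{nH/p})$ with probability at least $7/8$ when $p\ge nH$. By (6), the event

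$$\mathcal G=\big\{\|Z^\top Z-I\|\le1/(4\sqrt H)\big\}$$

has probability at least $7/8$.

Set $r=1/32$, $\gamma=r^2/48$ and $a=\gamma/4$. Fix the following smooth functions, with first and second derivatives bounded by absolute constants.

- $\phi$ is odd, $\phi(t)=t$ on $[-2,2]$, $0\le\phi'\le1$ and $|\phi|\le3$.
- $\Theta$ is nondecreasing, equals $0$ on $(-\infty,2a]$ and equals $1$ on $[3a,\infty)$.
- $\Psi$ is nondecreasing and bounded, equals $0$ on $(-\infty,a]$, and has $\Psi'\ge1+2\|\Theta'\|_\infty$ on $[2a,3a]$.
- $\beta:\mathbb R^p\to[0,1]$ is radial, equals $1$ for $\|x\|\le r/2$, equals $0$ for $\|x\|\ge r$, and has $\|\nabla\beta\|\le4/r$.

Put $c_1=\|\Psi'\|_\infty+2\|\Theta'\|_\infty+1$ and $R=c_1\sqrt H$. Define the soft projection $P(y)=R\,\phi(\|y\|/R)\,y/\|y\|$. It is the identity for $\|y\|\le2R$ and has norm at most $3R$. Its Jacobian has norm at most $1$ and is $O(1/R)$-Lipschitz.

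Write $y_j=\langle\omega_j,P(y)\rangle$, $\theta_j=\Theta(y_j)$ and $\theta_{H+1}=0$. Define

$$h_u=-\sum_{j=1}^H\theta_j\,\phi(\langle z_{j,u},x\rangle)\qquad(u\in A),$$

$$h_0=\frac{\|w\|^2}2-\sum_{j=1}^H\Psi(y_j)-\gamma\sum_{j=1}^H\big[\theta_{j+1}+\beta(x-V_{j-1})\big]\phi(y_j),$$

and $h=h_0+\sum_{u\in A}\alpha_uh_u$.

On $\mathcal G$ we have $\|Z\|^2\le5/4$. Distinct $V_j$ are at squared distance at least $3/4$, so the bumps $\beta(\cdot-V_j)$ have disjoint supports. Regard the nonquadratic part of $h_0$, or any $h_u$, as a function of $x$ and $(y_j)_j$. Each $y_j$ and each $\langle z_{j,u},x\rangle$ occurs in a bounded number of terms, and at most one bump is active. So the Hessian has norm $O(1)$, and the gradient in $(y_j)_j$ has norm $O(\sqrt H)$. Composition with $P$ adds $O(\sqrt H/R)=O(1)$ to the Hessian. Hence $h_0$ and all $h_u$ are $L_0$-smooth for an absolute constant $L_0$.

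Also $h(0)=0$, and $|\sum_u\alpha_uh_u|\le\sqrt H\|Z\|\|x\|$ by Cauchy–Schwarz. Therefore $\inf h\ge-O(H)$ on $\mathcal G$.

**Step 2: On $\mathcal G$, $\|\nabla h(w)\|\le a$ implies $y_H>3a$.** The gradient in $x$ gives

$$x=Z\zeta+x',\qquad \zeta_{j,u}=\alpha_u\theta_j\phi'(\langle z_{j,u},x\rangle),\qquad \|x'\|\le a+12\gamma/r\le r/2 .$$

Since $\|\zeta\|\le\sqrt H$, we get $\|Z^\top x-\zeta\|\le1/2$. Thus $|\langle z_{j,u},x\rangle|\le3/2$, which lies in the range where $\phi$ is the identity. Consequently

$$\Big\|x-\sum_j\theta_jv_j\Big\|\le r/2,\qquad|\langle v_j,x\rangle|\le3/2 .\tag{11}$$

The gradient in $y$ equals $y-DP(y)^\top\sum_j\Gamma_j\omega_j$. With $y_0=0$, its coefficients are

$$\Gamma_j=\Psi'(y_j)+\Theta'(y_j)\big(\langle v_j,x\rangle+\gamma\phi(y_{j-1})\big)+\gamma\big[\theta_{j+1}+\beta(x-V_{j-1})\big]\phi'(y_j).$$

By (11), $|\Gamma_j|\le c_1$, so $\|y\|\le a+R<2R$. Hence $P$ is the identity near $y$, and $|y_j-\Gamma_j|\le a$ for every $j$.

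If $y_j\in[2a,3a]$, the choice of $\Psi$ gives $\Gamma_j\ge1$, which is impossible. So every $\theta_j$ is $0$ or $1$, and $\Theta'(y_j)=0$. It follows that $\Gamma_j\ge0$ and $y_j\ge-a$.

Suppose $\theta_j=0$. Then $y_j\in[-a,2a)$ and $\phi'(y_j)=1$. The square bracket in $\Gamma_j$ must be less than $1$, because otherwise $y_j\ge\gamma-a=3a$. In particular $\theta_{j+1}=0$.

The indices with $\theta_j=1$ therefore form a possibly empty prefix $\{1,\dots,k\}$. By (11), $\beta(x-V_k)=1$. If $k<H$, the bracket for $j=k+1$ is at least $1$, a contradiction. So $k=H$ and $y_H>3a$.

**Step 3: Scaling.** Put $\lambda=L_0\varepsilon/(aS)$ and

$$f_u(w)=\begin{cases}\dfrac{L_u\lambda^2}{L_0}\,h_u(w/\lambda),&u\in A,\\[3mm]\dfrac{L_u}{L(A^c)}\,\dfrac{S\lambda^2}{L_0}\,h_0(w/\lambda),&u\notin A.\end{cases}$$

Then $F(w)=(S\lambda^2/L_0)\,h(w/\lambda)$. So $\|\nabla F(w)\|\le\varepsilon$ exactly when $\|\nabla h(w/\lambda)\|\le a$.

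On $\mathcal G$, each $f_u$ is $L_u$-smooth, because $S\le L(A^c)$. Since $\nabla h_u(0)=0$ and $\|\nabla h_0(0)\|=\gamma$, we have $\|\nabla f_u(0)\|\le4\varepsilon\le G$. Moreover $F(0)-\inf F\le c_2H\varepsilon^2/S$ for an absolute constant $c_2\ge1$.

Take $H=\lfloor S\Delta/(c_2\varepsilon^2)\rfloor$. By (6), $2\le H\le K_0$, and on $\mathcal G$ the losses form an instance. From now on, all points are divided by $\lambda$.

**Step 4: An idealized run.** Fix the randomness of the protocol, and process the evaluations within a round user by user. Keep a counter $k$, initially $1$. Increase it by one when $k<H$ and a user outside $A$ queries a point with $\|x-V_k\|\le r$.

Answer every query, after any such increase, using truncated functions: the sums run over $j\le k$, and $\theta_{k+1}$ is replaced by $0$. The truncated $h_0$ does not involve any $z_{k,u}$. The truncated $h_u$ involves no private vector of another user.

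Define three bad events. In the first two, $k$ is the value of the counter when the point is chosen.

- **(B1)** A query or the output has $y_j>a$ for some $j>k$.
- **(B2)** A query has $\|x-V_j\|\le r$ for some $j>k$.
- **(B3)** The counter takes a value in round $t$ and increases again by round $t+T$. The value $1$ is taken in round $1$.

Without (B1) and (B2), every omitted term vanishes, together with its gradient, at every query. The idealized run then equals the real run.

While the counter is below $j$, the idealized run uses neither $\omega_j$ nor $v_j$. Consider one point chosen during that time. The spherical cap bound gives

$$\Pr\{y_j>a\}\le\exp\big(-\lfloor p/H\rfloor a^2/(18R^2)\big)=e^{-\Omega(p/H^2)}.$$

Since $v_j\sim\mathcal N(0,I_p/p)$, we also have $\Pr\{\|x-V_j\|\le r\}\le(er^2)^{p/2}\le2^{-p}$. So (B1) and (B2) have total probability at most

$$(nQ+1)H\big(e^{-\Omega(p/H^2)}+2^{-p}\big).\tag{12}$$

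**Step 5: Every stage is slow.** Fix $k<H$. Condition on all keys and on all $z_{j,u}$ with $j<k$. This determines the run until the counter reaches $k$. Suppose that it does so in round $t$.

Continue the run with the counter held at $k$. This continuation agrees with the idealized run up to and including the choice of the query that would increase the counter. Let $\Pi$ be its list of messages delivered in rounds $t,\dots,t+T-1$. All queries by users outside $A$ through round $t+T$ are functions of $\Pi$.

The vector $z_{k,u}$ enters only the answers given to user $u$. Hence the set of $(z_{k,u})_{u\in A}$ producing a given $\Pi$ is a product $\prod_uE_u(\Pi)$. Here $E_u(\Pi)$ consists of the vectors for which $u$ sends its part of $\Pi$ when shown the rest. Given $\Pi$, the $z_{k,u}$ are therefore independent Gaussians conditioned on the sets $E_u(\Pi)$.

Call $u\in A$ *quiet* if $\Pi$ contains at most $p$ bits that $u$ composed in round $t$ or later. By hypothesis, $\sum_{u\text{ quiet}}\alpha_u^2\ge1/2$.

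Fix the vectors of all users other than $u$. The list $\Pi$ is then determined by those bits of $u$, so it has at most $2^{p+1}$ values in which $u$ is quiet. Each occurs with probability equal to the Gaussian measure of $E_u(\Pi)$. Thus, except with probability $n2^{1-p}$, the set $E_u(\Pi)$ has measure at least $4^{-p}$ for every quiet $u$.

Condition on such a $\Pi$. Each quiet user has

$$\mathsf M(\alpha_uz_{k,u})\le4^p\Big(\frac p{2\pi\alpha_u^2}\Big)^{p/2}.$$

Apply (10) to the quiet users. Adding the remaining independent summands cannot increase the supremum of the density. This gives $\mathsf M(v_k)\le(32ep/(2\pi))^{p/2}$. Each query by a user outside $A$ through round $t+T$ therefore lies within distance $r$ of $V_k=V_{k-1}+v_k$ with probability at most

$$\Big(\frac{32ep}{2\pi}\Big)^{p/2}\Big(\frac{2\pi er^2}p\Big)^{p/2}=\Big(\frac{e^2}{32}\Big)^{p/2}\le2^{-p}.$$

Summing over queries and over $k$,

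$$\Pr(\text{B3})\le Hn(Q+2)2^{-p}.\tag{13}$$

**Step 6: Conclusion.** By (6), the bounds (12) and (13) sum to at most $1/8$.

Suppose $K\le(H-1)(T+1)$. If no bad event occurs, the counter is below $H$ after $K$ rounds, so the output has $y_H\le a$. On $\mathcal G$, Step 2 then shows that the protocol fails.

Averaging over the randomness of the protocol and over the instances in $\mathcal G$, the success probability is at most $(1/8)/(7/8)<1/2$. Some instance therefore defeats the protocol. Hence a successful protocol has

$$K>(H-1)(T+1)\ge\frac{(T+1)S\Delta}{3c_2\varepsilon^2}.\qquad∎$$
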